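# Tight Variational Representations of $f$-Divergences via Clipping the Density Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Ruderman, Reid, García-García and Petterson that restriction to probability measures tightens the variational representation of an $f$-divergence. The proof uses only tangent lines to $f$ and Fatou's lemma. It has no case distinctions and exhibits a maximising sequence. As an application we recover the dual program for their kernel estimator.

## 1. Introduction

Many estimators of $f$-divergences begin by writing the divergence as a supremum over test functions (Keziou, 2003; Nguyen et al., 2010). Ruderman et al. (2012) showed that taking the convex dual over probability densities alone gives an objective with the same supremum that is everywhere at least as large. For the Kullback–Leibler (KL) divergence this is the Donsker–Varadhan objective (Donsker & Varadhan, 1983).

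The comparison of the two objectives follows from the definitions. The substance of the theorem is that *bounded* test functions reach the divergence. The natural candidate $f'(dP/dQ)$ may be unbounded, it may equal $-\infty$ on a set of positive measure, and the divergence may be infinite. Existing proofs deal with this through infinite-dimensional duality (Ruderman et al., 2012; Agrawal & Horel, 2021), an interchange of supremum and integral (Ambrosio et al., 2005; Liu & Chaudhuri, 2018), or finite partitions (Polyanskiy & Wu, 2025).

Our proof rests on one observation. If the density ratio is clipped *towards $1$* before $f'$ is applied, the resulting error term has a favourable sign and can be dropped without being estimated. The rest of this section gives the proof. Section 2 applies the theorem to the kernel estimator, and Section 3 compares the argument with earlier ones and credits its ingredients.

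### 1.1. Convex Duality on the Line

Throughout, $f:[0,\infty)\to\mathbb R$ is convex and lower semi-continuous (l.s.c.) with $f(1)=0$. These are the hypotheses of Ruderman et al. The dual of $f$ is $f^\star(s):=\sup_{t\ge0}\{st-f(t)\}$.

Write $f'$ for the right derivative of $f$ on $(0,\infty)$. We need one textbook fact: $f'$ is finite and non-decreasing, and $f(t)\ge f(u)+f'(u)(t-u)$ for all $t\ge0$ and $u>0$. This inequality says that the supremum defining $f^\star(f'(u))$ is attained at $t=u$, so

$$f^\star(f'(u))=uf'(u)-f(u).\tag{1}$$

At $u=1$, with $c:=f'(1)$, it says that

$$g(t):=f(t)-c(t-1)\ge0.\tag{2}$$

### 1.2. Variational Representations of $f$-divergences

For probability distributions $P\ll Q$ on an arbitrary measurable space $X$, let $\mathbb I_f(P,Q):=\mathbb E_Q[f(dP/dQ)]$. Since $dP/dQ$ has mean one, this equals $\mathbb E_Q[g(dP/dQ)]\in[0,\infty]$.

Let $\Delta(Q)$ be the set of probability densities with respect to $Q$. The restricted divergence $\mathbb I^R_{f,Q}(p)$ equals $\mathbb E_Q[f(p)]$ on $\Delta(Q)$ and $+\infty$ elsewhere in $L^1(Q)$. By definition, its dual is

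$$(\mathbb I^R_{f,Q})^\star(\phi)=\sup_{p\in\Delta(Q)}\mathbb E_Q[p\phi-f(p)],\qquad \phi\in L^\infty(Q).\tag{3}$$

This is finite, since it lies between $\mathbb E_Q[\phi]$ and $\|\phi\|_\infty$. The expectation $\mathbb E_Q[f^\star(\phi)]$ is well defined in $(-\infty,\infty]$, since $f^\star$ is l.s.c. and $f^\star(s)\ge s$.

**Theorem 1** (Ruderman et al., 2012). *Let $P\ll Q$ be probability distributions. Then*

$$\mathbb I_f(P,Q)=\sup_{\phi\in L^\infty(Q)}\big\{\mathbb E_P[\phi]-(\mathbb I^R_{f,Q})^\star(\phi)\big\},\tag{4}$$

*and every $\mathcal F\subseteq L^\infty(Q)$ satisfies*

$$\mathbb I_f(P,Q)\ \ge\ \sup_{\phi\in\mathcal F}\big\{\mathbb E_P[\phi]-(\mathbb I^R_{f,Q})^\star(\phi)\big\}\ \ge\ \sup_{\phi\in\mathcal F}\big\{\mathbb E_P[\phi]-\mathbb E_Q[f^\star(\phi)]\big\}.\tag{5}$$

*Proof.* Let $r:=dP/dQ$. In (3) the choice $p=r$ is allowed, and every integrand is at most $f^\star(\phi)$. Hence

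$$\mathbb E_P[\phi]-\mathbb I_f(P,Q)\ \le\ (\mathbb I^R_{f,Q})^\star(\phi)\ \le\ \mathbb E_Q[f^\star(\phi)],$$

which gives (5).

For $k=1,2,\dots$ put

$$r_k:=\min\{\max\{r,1/k\},k\},\qquad \phi_k:=f'(r_k).$$

Since $f'$ is non-decreasing, $\phi_k$ is measurable and bounded. Since $r_k$ lies between $1$ and $r$, monotonicity also gives $(\phi_k-c)(r-r_k)\ge0$. So by (1) and the definition of $g$,

$$\begin{aligned}r\phi_k-f^\star(\phi_k)&=f(r_k)+\phi_k\,(r-r_k)\\&\ge f(r_k)+c\,(r-r_k)\ =\ g(r_k)+c\,(r-1).\end{aligned}\tag{6}$$

The term $c(r-1)$ has $Q$-mean zero. As $r_k\to r$ pointwise and $g$ is non-negative and l.s.c., Fatou's lemma yields

$$\liminf_k\big\{\mathbb E_P[\phi_k]-\mathbb E_Q[f^\star(\phi_k)]\big\}\ \ge\ \liminf_k\mathbb E_Q[g(r_k)]\ \ge\ \mathbb E_Q[g(r)]=\mathbb I_f(P,Q).$$

Thus both inequalities in (5) are equalities when $\mathcal F=L^\infty(Q)$, which proves (4). $\square$

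Infinite divergences, zeros of $r$ and corners of $f$ need no separate treatment. The proof also establishes the classical unrestricted representation. It holds verbatim when $f(0)=+\infty$, as for $f(t)=-\ln t$. It also holds when $f^\star$ is computed from a convex extension of $f$ to $\mathbb R$, because (1) is unchanged.

For the KL divergence, $f(t)=t\ln t$, the test functions are $\phi_k=1+\ln r_k$. The key step (6) then reduces to $(r-r_k)\ln r_k\ge0$.

## 2. Estimation in an RKHS

Ruderman et al. apply their representation to samples $x_1,\dots,x_n$ and $y_1,\dots,y_n$ with empirical measures $P_n$ and $Q_n$. Let $\mathcal H$ be a reproducing kernel Hilbert space (RKHS) on $X$ with feature map $\Phi$. Let $\Omega:\mathcal H\to\mathbb R\cup\{+\infty\}$ be convex, with dual $\Omega^\star(w):=\sup_h\{\langle w,h\rangle-\Omega(h)\}$. Their estimator is

$$E:=\sup_{h\in\mathcal H}\big\{\mathbb E_{P_n}[h]-(\mathbb I^R_{f,Q_n})^\star(h)-\Omega(h)\big\}.$$

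For completeness we deduce its dual program from Theorem 1 by the standard perturbation method (Rockafellar, 1974). The only further fact needed is that a finite concave function on $\mathbb R^n$ has a supergradient at every point (Rockafellar, 1970, Theorem 23.4). Liu & Chaudhuri (2018) prove a related duality for general $Q$ and remark that the finitely supported case is much easier.

**Theorem 2** (Ruderman et al., 2012). *With $\Delta^n$ the probability simplex in $\mathbb R^n$,*

$$E=\min_{\alpha\in\Delta^n}\Big\{\frac1n\sum_{i=1}^n f(n\alpha_i)+\Omega^\star\Big(\frac1n\sum_{i=1}^n\Phi(x_i)-\sum_{i=1}^n\alpha_i\Phi(y_i)\Big)\Big\}.$$

*Proof.* Call the two terms in braces $F(\alpha)$ and $G(\alpha)$. Put $Th:=(h(y_i))_{i=1}^n$ and $A(h):=\mathbb E_{P_n}[h]-\Omega(h)$. The reproducing property gives $G(\alpha)=\sup_h\{A(h)-\alpha\cdot Th\}$. Let

$$\Lambda(v):=\sup_{\alpha\in\Delta^n}\{\alpha\cdot v-F(\alpha)\},\qquad v\in\mathbb R^n.$$

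This is (3) for the uniform distribution on $\{1,\dots,n\}$. It is convex, $1$-Lipschitz for $\|\cdot\|_\infty$, and at most $\max_i v_i$. Moreover $\Lambda(Th)=(\mathbb I^R_{f,Q_n})^\star(h)$. This remains true if sample points repeat, since averaging $\alpha$ over tied indices preserves $\alpha\cdot Th$ and does not increase $F$.

From $\Lambda(Th)\ge\alpha\cdot Th-F(\alpha)$ we get $E\le F(\alpha)+G(\alpha)$ for all $\alpha\in\Delta^n$. This settles the case $E=+\infty$. If $E=-\infty$, then $\Omega\equiv+\infty$ and $G\equiv-\infty$, so the claim again holds.

Otherwise $V(z):=\sup_h\{A(h)-\Lambda(Th+z)\}$ is finite on $\mathbb R^n$, because $V(0)=E$ and $\Lambda$ is Lipschitz. It is concave, being a partial supremum of a jointly concave function. Hence some $\alpha\in\mathbb R^n$ satisfies $V(z)\le E-\alpha\cdot z$ for all $z$. Taking $z=v-Th$ gives

$$\big[A(h)-\alpha\cdot Th\big]+\big[\alpha\cdot v-\Lambda(v)\big]\le E\qquad\text{for all }h\in\mathcal H,\ v\in\mathbb R^n.\tag{7}$$

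Fixing $h$ with $\Omega(h)<\infty$ shows that $\alpha\cdot v-\max_i v_i$ is bounded above. Constant vectors $v$ force $\sum_i\alpha_i=1$, and $v=-te_i$ with $t\to\infty$ forces $\alpha_i\ge0$. So $\alpha\in\Delta^n$, and by Theorem 1 the second bracket in (7) has supremum $F(\alpha)$. The first has supremum $G(\alpha)$. Therefore $F(\alpha)+G(\alpha)\le E$. $\square$

The original derivation uses linear independence of the vectors $\Phi(y_i)$, which is not needed here.

## 3. Comparison with Earlier Proofs

### 3.1. Methods

Several of the works below treat more general settings, such as signed or singular measures. We list only the steps that remain under the hypotheses of Theorem 1.

- **Biconjugation in a function space.** Ruderman et al. (2012) use lower semi-continuity of the integral functional on $L^1(Q)$, the identification of the dual of $L^1(Q)$, and the Fenchel–Moreau theorem, which rests on Hahn–Banach. Broniatowski & Keziou (2006) and Agrawal & Horel (2021) use biconjugation on spaces of measures.

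- **An interchange theorem.** Liu & Chaudhuri (2018) obtain the unrestricted representation in a few lines from the theorem of Rockafellar (1968) on duals of integral functionals. That theorem contains the difficulty.

- **Finite partitions.** Polyanskiy & Wu (2025, Chapter 7) rely on the separate theorem that the divergence is the supremum of its values over finite partitions.

- **Finitely many slopes.** The most elementary earlier proof for general $f$ that we know is that of Ambrosio et al. (2005, Lemma 9.4.4). It starts from $f^{\star\star}=f$ and reduces to countably many slopes. It then passes to finite maxima by monotone convergence, and partitions $X$ by the maximising slope to build a test function.

Like the last argument, ours uses an affine normalisation and one limit theorem. It dispenses with scalar biconjugation, the countable reduction and the partition. The sign condition behind (6) replaces all three, and the test function is given by a formula.

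Birrell et al. (2022) also give an elementary proof of the unrestricted representation, and Lin (2026, Proposition 5.28) gives a recent exposition. The step-by-step comparison above does not cover those two proofs.

### 3.2. Sources of the Ingredients

The test function $f'(dP/dQ)$ appears in Keziou (2003) and Nguyen et al. (2010). Evaluating the objective at $f'(u)$ for a surrogate ratio $u$, as in the first line of (6), is standard in density ratio estimation (Sugiyama et al., 2012). Truncating the density is the classical route to the Donsker–Varadhan formula (Dupuis & Ellis, 1997, Appendix C.2).

Clipping amounts to continuing $f$ along its tangents outside $[1/k,k]$. Approximation by convex functions with finite end slopes is likewise a familiar device (see, e.g., Hiai et al., 2026, Appendix D). The argument for (5) is essentially that of Ruderman et al.

What we offer is the combination of these ingredients through (6) into one argument for every $f$. We do not know a source for the proof in this form, though an argument this short may be folklore.

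## 4. Summary and Discussion

The restricted objective lies between the unrestricted objective and the divergence, and the test functions $f'(r_k)$ close the gap between the outer two. This proves the theorem of Ruderman et al. under its original hypotheses, from monotonicity of $f'$, the tangent inequality and Fatou's lemma.

The proof also says what each clipping level achieves. By (2) and (6), both objectives at $\phi_k$ are at least $\mathbb E_Q[g(r)\mathbf 1\{1/k\le r\le k\}]$. For a finite divergence, confining test functions to values in $[f'(1/k),f'(k)]$ therefore loses at most the part of $\mathbb E_Q[g(r)]$ that comes from ratios outside $[1/k,k]$.

## References

Agrawal, R. and Horel, T. Optimal bounds between $f$-divergences and integral probability metrics. *JMLR*, 22, 2021.

Ambrosio, L., Gigli, N., and Savaré, G. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2005.

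Birrell, J., Dupuis, P., Katsoulakis, M. A., Pantazis, Y., and Rey-Bellet, L. $(f,\Gamma)$-divergences: Interpolating between $f$-divergences and integral probability metrics. *JMLR*, 23, 2022.

Broniatowski, M. and Keziou, A. Minimization of $\phi$-divergences on sets of signed measures. *Studia Sci. Math. Hungar.*, 43, 2006.

Donsker, M. D. and Varadhan, S. R. S. Asymptotic evaluation of certain Markov process expectations for large time, IV. *Comm. Pure Appl. Math.*, 36, 1983.

Dupuis, P. and Ellis, R. S. *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, 1997.

Hiai, F., Mosonyi, M., and Tomamichel, M. Hockey stick $f$-divergences. arXiv:2607.08760, 2026.

Keziou, A. Dual representation of $\phi$-divergences and applications. *C. R. Math. Acad. Sci. Paris*, 336, 2003.

Lin, Z. Mathematical foundations of statistical distances and divergences. arXiv:2612.09398, 2026.

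Liu, S. and Chaudhuri, K. The inductive bias of restricted $f$-GANs. arXiv:1809.04542, 2018.

Nguyen, X., Wainwright, M. J., and Jordan, M. I. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Trans. Inform. Theory*, 56, 2010.

Polyanskiy, Y. and Wu, Y. *Information Theory: From Coding to Learning*. Cambridge University Press, 2025.

Rockafellar, R. T. Integrals which are convex functionals. *Pacific J. Math.*, 24, 1968.

Rockafellar, R. T. *Convex Analysis*. Princeton University Press, 1970.

Rockafellar, R. T. *Conjugate Duality and Optimization*. SIAM, 1974.

Ruderman, A., Reid, M. D., García-García, D., and Petterson, J. Tighter variational representations of $f$-divergences via restriction to probability measures. *ICML*, 2012. arXiv:1206.4664.

Sugiyama, M., Suzuki, T., and Kanamori, T. Density-ratio matching under the Bregman divergence: a unified framework of density-ratio estimation. *Ann. Inst. Statist. Math.*, 64, 2012.
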